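\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bY}{\boldsymbol Y}
\begin{document}

\title{False maxima of the likelihood in a multivariate Poisson model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model in which $m$ Poisson counts share one Poisson component. Estimation of its mean, and the likelihood ratio test of independence, rest on one equation in one unknown. We ask how many roots this equation has, and whether the extra roots matter.

For arbitrary data, the profile log likelihood can approximate any continuous curve through the origin, already for $m=2$. For data from the model, it is eventually unimodal when $m=2$. For large $m$ and equal means, it may have false local maxima that persist as the sample size $n$ grows. We find their exact number and their limiting positions.

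Under independence, a false maximum can even become the global one. If $m\ge(4+\epsilon)n^2$, the size of the test tends to one, and no bounded Bartlett factor can prevent this. The constant 4 is sharp over a wide range of means, and we derive the limit law of the statistic at the threshold.
\end{abstract}

\section{Introduction}

A maximum likelihood estimate (MLE) is usually computed as a root of the likelihood equation. Refinements of the likelihood ratio (LR) test, such as Bartlett correction, are obtained by expanding around the root closest to the true value. In models with latent variables there may be other roots, even when the model is correct and the sample is infinite. Jin et al.\ (2016) found such roots in Gaussian mixtures. In contrast, Dagan et al.\ (2022) proved that in the Gaussian one factor model with positive loadings, the truth is the only nontrivial stationary point of the expected log likelihood.

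This paper concerns a Poisson model with one factor. We observe $n$ independent copies of $\bY=(Y_1,\dots,Y_m)$, where $Y_j=U+X_j$, and $U,X_1,\dots,X_m$ are independent Poisson variables with means $\lambda_0\ge0$ and $\mu_1,\dots,\mu_m>0$. Holgate (1964) reduced the likelihood equations for $m=2$ to one equation, and Karlis (2003) gave an EM algorithm for general $m$. Larsson (2020) used the model for discrete factor analysis. Larsson (2021) derived a Bartlett factor for the LR test of $H_0$: $\lambda_0=0$ by expanding the root near zero, and simulated the test with a local optimizer. We know of no earlier result on the number of roots.

We obtain four answers.
\begin{enumerate}
\item For arbitrary data, the profile log likelihood can have any shape, in every dimension (proposition 1). This statement is modelled on a theorem of Dinh and Matsen (2017) on phylogenetic likelihoods. The construction is different.
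\item For $m=2$ and any true parameters, the likelihood eventually has one local maximum, and EM finds it from every interior starting point (proposition 2).
\item For large $m$ and equal means, there are exactly $K+1$ local maxima, close to $E(U-k)_+$ for $k=0,\dots,K$, where $K$ is explicit (proposition 3). For example, if all $\mu_j=1$, false maxima occur when $\lambda_0$ exceeds about $1.49$. So the conclusion of Dagan et al.\ (2022) fails for counts.
\item Under $H_0$, with means of order $n$, a false maximum at $\lambda=1$ can overtake the true one when $m$ passes $4n^2$ (proposition 4).
\end{enumerate}
The last effect combines the integer nature of $U$ with the bias from many nuisance parameters described by Neyman and Scott (1948). He et al.\ (2021) found dimension thresholds for classical LR tests, which Bartlett correction pushes to a higher order. At our threshold the MLE jumps to another root, and rescaling the statistic does not help.

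Section 2 sets up the likelihood equation. Sections 3, 4 and 5 treat arbitrary data, dimension two and higher dimensions. Section 6 deals with the test, and section 7 contains concluding remarks.

\section{The likelihood equation}

Write $p(x;\nu)=e^{-\nu}\nu^x/x!$, with $p(x;\nu)=0$ for $x<0$, and $x_{(u)}=x(x-1)\cdots(x-u+1)$. The observations are the rows $\by_i=(y_{i1},\dots,y_{im})$, $i=1,\dots,n$. The column means are $\bar y_j$, and we suppose that $y_*=\min_j\bar y_j>0$. Put
$$w_u=\frac{\xi^u}{u!}\prod_jy_{j(u)},\qquad F(\xi;\by)=\sum_{u\ge0}w_u.$$
At the parameter point $(\lambda,\nu_1,\dots,\nu_m)$, with $\xi=\lambda/\prod_j\nu_j$, the likelihood is
$$L(\lambda,\nu)=\prod_i\sum_up(u;\lambda)\prod_jp(y_{ij}-u;\nu_j)
=e^{-n\lambda}\prod_{i,j}p(y_{ij};\nu_j)\prod_iF(\xi;\by_i).$$
For fixed $\xi$, $\log L$ is strictly concave in $(\log\nu_1,\dots,\log\nu_m)$, and it is maximal where $\nu_j=\bar y_j-\lambda$ for all $j$. On this line,
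$$\xi=\xi(\lambda)=\lambda\Big/\prod_j(\bar y_j-\lambda)$$
increases from 0 to $\infty$ as $\lambda$ runs through $[0,y_*)$. Hence the local maxima of $L$ correspond to those of the profile log likelihood ratio
\begin{align*}
l(\lambda)&=\log\frac{L(\lambda,\bar y_1-\lambda,\dots,\bar y_m-\lambda)}{L(0,\bar y_1,\dots,\bar y_m)}\\
&=n(m-1)\lambda+n\sum_j\bar y_j\log\left(1-\frac\lambda{\bar y_j}\right)+\sum_i\log F\{\xi(\lambda);\by_i\}.
\end{align*}
The LR statistic is $Q_n=2\sup l$, and $\hat\lambda$ denotes a maximizer.

Under the fitted model, the conditional probability of $U=u$ given $\by$ is $w_u/F$. We call this law the posterior. Its mean is $g(\xi;\by)=\xi F'/F$, and its variance is $v(\xi;\by)=\xi\,\partial g/\partial\xi$. The ratios
\begin{equation}
\frac{w_{u+1}}{w_u}=\frac{\lambda}{u+1}\prod_j\frac{y_j-u}{\bar y_j-\lambda},\qquad 0\le u\le\min_jy_j,\label{ratio}
\end{equation}
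decrease in $u$. Define
$$M_n(\lambda)=\frac1n\sum_ig\{\xi(\lambda);\by_i\},\qquad J(\lambda)=\frac{\xi'(\lambda)}{\xi(\lambda)}=\frac1\lambda+\sum_j\frac1{\bar y_j-\lambda}.$$
Differentiation gives
\begin{equation}
l'(\lambda)=nJ(\lambda)\{M_n(\lambda)-\lambda\},\qquad
M_n'(\lambda)=\frac{J(\lambda)}n\sum_iv\{\xi(\lambda);\by_i\}.\label{score}
\end{equation}
The first identity is the likelihood equation of Larsson (2021). After its first step, the EM algorithm stays on the line $\nu_j=\bar y_j-\lambda$ and iterates $M_n$. Since $M_n$ is nondecreasing, the iterates move monotonically to the first fixed point that they meet.

We will twice use that columns with very large entries have no effect. Indeed,
\begin{equation}
\frac{p(y-u;\bar y-\lambda)}{p(y;\bar y)}=e^\lambda\left(1-\frac\lambda{\bar y}\right)^{y-u}\frac{y_{(u)}}{\bar y^u}\to1\label{inert}
\end{equation}
as $\bar y\to\infty$ and $y/\bar y\to1$, uniformly for bounded $u$ and $\lambda$.

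Now suppose that the data come from the model. Put $\tau_j=\lambda_0+\mu_j$ and $\tau_*=\min_j\tau_j$. Replacing $\bar y_j$ by $\tau_j$ and averages by expectations turns $M_n$ into a function $M$, for which $M'=JE(v)$. Let $H_n=M_n/\lambda$ and $H=M/\lambda$, extended to zero by continuity. Thus
\begin{equation}
H_n(\lambda)=\frac1{n\prod_j(\bar y_j-\lambda)}\sum_i\frac{F'}{F}\{\xi(\lambda);\by_i\}.\label{Hn}
\end{equation}
We have $F^{(r)}\le F\prod_jy_{j(r)}$. So $F'/F$ and its derivative are bounded by polynomials in $\by$, and the uniform strong law of large numbers applies to them. Moreover, $g\le\min_jy_j$ and $E\min_jY_j<\tau_*$. This gives the following lemma.

\begin{lemma}
Fix $m$ and the true parameters, and let $E\min_jY_j<b<\tau_*$. Almost surely, $H_n\to H$ and $H_n'\to H'$ uniformly on $[0,b]$, and $H_n<1$ on $[b,y_*)$ for all large $n$.
\end{lemma}

\section{Arbitrary data}

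In this section the data need not come from the model, and we construct samples with a prescribed profile. Let $m=2$, let $t\ge2$ be an integer, and put $N=t^2$. For even $n$, take the rows
$$(1,N+tx_i)\quad\mbox{and}\quad(0,N-tx_i),\qquad i=1,\dots,n/2.$$
Then $\bar y_1=1/2$ and $\bar y_2=N$. For the two kinds of rows, $F$ equals $1+\xi(N+tx_i)$ and 1. Let $\omega$ be the empirical law of the $x_i$.

The main step is to write the rest of $l$ as an integral of the same function. We use the identity
\begin{equation}
\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{1+2r\cos\theta+r^2}=1,\qquad0\le r<1.\label{trig}
\end{equation}
Put $x(\theta)=\sqrt2\cos\theta+1/(2t)$ and $T=N+tx(\theta)$. By (\ref{trig}) with $r=1/(\sqrt2t)$, the function $2N\sin^2\theta/(\pi T)$ is a probability density on $(0,\pi)$. Let $\sigma_t$ be the resulting law of $x(\theta)$. It is a shifted and scaled version of the law of Marchenko and Pastur (1967). With $r=\sqrt2\lambda/t$, we have
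$$\frac{\xi T}{1+\xi T}=\frac{\lambda T}{(1/2-\lambda)(N-\lambda)+\lambda T}=\frac{2\lambda T}{N(1+2r\cos\theta+r^2)}.$$
By (\ref{trig}), the mean of this expression under $\sigma_t$ is $2\lambda$. Its mean under $\omega$, with $T=N+tx$, is $2M_n(\lambda)$. Integrating (\ref{score}), we get
\begin{align}
l(\lambda)&=\frac n2\int\log\{1+\xi(N+tx)\}\,d(\omega-\sigma_t)(x)\notag\\
&=\frac n2\sum_{k\ge1}\frac{(-1)^{k-1}}k\left(\frac\zeta t\right)^k\int x^k\,d(\omega-\sigma_t)(x),\label{series}
\end{align}
provided that all $|x_i|<t$. Here $\zeta=\xi N/(1+\xi N)\in[0,1]$. As $t\to\infty$, $\zeta\to2\lambda$ uniformly on $[0,1/2)$, and $\sigma_t$ tends to the semicircle law $\sigma$ on $[-\sqrt2,\sqrt2]$.

Now fix a polynomial $f(\lambda)=\sum_{k=1}^dc_k(2\lambda)^k$. Gauss quadrature gives $d+1$ nodes with positive weights that reproduce the moments of $\sigma$ of orders $0,\dots,d$. The weights solve a nonsingular Vandermonde system, so they remain positive under small changes of the nodes and the moments. In particular, we may take the nodes rational.

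Let $t\to\infty$ through multiples of their common denominator, and put $n=2\lceil t^{d+1/2}\rceil$. Since $t^d/n\to0$, there are for large $t$ positive weights with sum one and moments
$$\int x^k\,d\sigma_t+(-1)^{k-1}\frac{2kc_kt^k}n,\qquad k=1,\dots,d.$$
Round these weights to multiples of $2/n$, keeping their sum, and use the result as $\omega$. The rounding changes each of these moments by $O(1/n)$. So (\ref{series}) yields
$$l(\lambda)=\sum_{k=1}^dc_k\zeta^k+O(t^{-1})+O(nt^{-d-1})\to f(\lambda),$$
uniformly in $\lambda$. For $m>2$, we append columns with a large constant entry and apply (\ref{inert}). With the Weierstrass approximation theorem, this proves the following.

\begin{proposition}
Let $m\ge2$ and $\epsilon>0$, and let $f$ be continuous on $[0,1/2]$ with $f(0)=0$. There is a sample with $y_*=1/2$ such that $|l(\lambda)-f(\lambda)|<\epsilon$ for all $0\le\lambda<y_*$. In particular, the number of local maxima of the likelihood is unbounded in every dimension.
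\end{proposition}

\section{Dimension two}

We next show that for $m=2$, such shapes disappear when the model is correct. The reason is that the posterior mean is supermodular in the observation.

Write $F_{a,b}$ and $g_{a,b}$ for $F$ and $g$ at $\by=(a,b)$. Fix $1\le a\le b$, and let $g$ and $v$ refer to this point. From $(a-1)_{(u)}=a_{(u)}(a-u)/a$ we obtain
$$\frac{F_{a-1,b}}{F_{a,b}}=\frac{a-g}a,\qquad\frac{F_{a,b-1}}{F_{a,b}}=\frac{b-g}b,\qquad
\frac{F_{a-1,b-1}}{F_{a,b}}=\frac{(a-g)(b-g)+v}{ab}.$$
The last ratio also equals $g/(\xi ab)$, because $F_{a,b}'=abF_{a-1,b-1}$. Hence
\begin{equation}
\frac{F_{a-1,b}F_{a,b-1}}{F_{a,b}F_{a-1,b-1}}=1-\frac{\xi v}g.\label{cross}
\end{equation}

In terms of Laguerre polynomials, $F_{a,b}(\xi)=a!\,\xi^aL_a^{(b-a)}(-1/\xi)$. The zeros $x_1,\dots,x_a$ of $L_a^{(b-a)}$ are real and positive (Szeg\H o, 1975), so $F_{a,b}=\prod_r(1+x_r\xi)$. With $s=1/\xi$, it follows that
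$$g=\sum_r\frac{x_r}{x_r+s},\qquad\frac{\xi v}g=-\frac{d\log g}{ds}.$$
The Cauchy--Schwarz inequality gives $g\,d^2g/ds^2\ge2(dg/ds)^2$, so $d^2\log g/ds^2>0$. Therefore (\ref{cross}) has a negative derivative with respect to $\xi$. Taking the logarithmic derivative, and using the symmetry in $a$ and $b$, we get
\begin{equation}
\Delta_{a,b}(\xi):=g_{a+1,b+1}-g_{a+1,b}-g_{a,b+1}+g_{a,b}>0,\qquad a,b\ge0,\quad\xi>0.\label{super}
\end{equation}

Let $E_t$ denote expectation when $U$ has mean $t$ and $X_j$ has mean $\tau_j-t$. For a Poisson variable $X$, the derivative of $E\phi(X)$ with respect to the mean is $E\{\phi(X+1)-\phi(X)\}$. Consequently, $dE_tg(\xi;\bY)/dt=E_t\Delta_{\bY}(\xi)$. At $\xi=\xi(\lambda)$ we have $E_\lambda g=\lambda$ and $E_{\lambda_0}g=M(\lambda)$. Thus
\begin{equation}
M(\lambda)-\lambda=\int_\lambda^{\lambda_0}E_t\Delta_{\bY}\{\xi(\lambda)\}\,dt,\qquad0<\lambda<\tau_*.\label{int}
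\end{equation}
By (\ref{super}), this has the sign of $\lambda_0-\lambda$. If $\lambda_0>0$, then (\ref{int}) also gives $H'(\lambda_0)<0$, and $H(0)=1+\lambda_0/(\tau_1\tau_2)>1$. If $\lambda_0=0$, direct calculation from the limit of (\ref{Hn}) gives $H(0)=1$ and $H'(0)=-1/(\mu_1\mu_2)<0$.

By lemma 1, $H_n$ is eventually strictly decreasing near $\lambda_0$, while $H_n-1$ has the sign of $\lambda_0-\lambda$ elsewhere. Since $H_n(0)-1$ has the sign of the sample covariance, we have proved the following.

\begin{proposition}
Let $m=2$, $\lambda_0\ge0$ and $\mu_1,\mu_2>0$. Then $M(\lambda)-\lambda$ has the sign of $\lambda_0-\lambda$ on $(0,\tau_*)$. Almost surely, for all large $n$, the likelihood has exactly one local maximum, the EM algorithm converges to it from every interior starting point, and $\hat\lambda>0$ if and only if the sample covariance is positive.
\end{proposition}

\section{Higher dimensions}

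For large $m$, the fitted model can move $k$ units from $U$ to each $X_j$. We will see that this creates false maxima. Let $\lambda_0>0$ and $\mu_1=\dots=\mu_m=\mu$, and write $\tau=\lambda_0+\mu$. The fitted model still has $m+1$ free parameters. With $X$ Poisson with mean $\mu$, define
\begin{equation}
a_k=E(U-k)_+,\qquad\gamma_k=\exp\{E\log(X+k)\},\qquad b_k=\tau-\gamma_k\label{ab}
\end{equation}
for $k\ge1$, and put $a_0=\lambda_0$ and $b_0=\tau$. We assume that $a_k\ne b_k$ for all $k$. The plan is to show that $M$ approaches the step function with value $a_k$ on $(b_{k+1},b_k)$, and then to count its crossings of the diagonal.

We first order the points in (\ref{ab}). For $k\ge1$,
$$E\frac{\mu+k-1}{X+k}=E\left(\frac X{X+k-1};X\ge1\right)+E\frac{k-1}{X+k}<1.$$
Jensen's inequality then gives $\gamma_k>\mu+k-1$, so that $b_{k+1}<\lambda_0-k\le a_k$ for $k\ge0$. Applied to the convex function $\log(1+e^x)$, it also gives $\gamma_{k+1}\ge\gamma_k+1$. Since $a_k-a_{k+1}=P(U>k)<1$, the difference $b_k-a_k$ decreases strictly for $k\ge1$, and it tends to $-\infty$. Let $K$ be the number of $k\ge1$ with $a_k<b_k$. Then
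\begin{equation}
b_{K+1}<a_K<b_K<\dots<a_1<b_1<a_0<b_0,\qquad b_k<a_k\quad\mbox{for }k>K.\label{order}
\end{equation}

Below, $c$ and $C$ are positive constants that do not depend on $m$. Given $U$ and the $X_j$, draw $\tilde U$ from the posterior at $\lambda$, and put $D=U-\tilde U$. Call an event negligible if its probability is $O(e^{-cm})$. Since $\tilde U\le U+X_1$, such an event contributes an exponentially small amount to $M$ and to $E(v)$.

The event $\min_jX_j>0$ is negligible. Outside it, $D$ lies in $\{0,\dots,U\}$. By (\ref{ratio}), the odds of $D=h$ against $D=h-1$ are
$$r_h=\frac{U-h+1}\lambda\prod_j\frac{\tau-\lambda}{X_j+h},\qquad1\le h\le U.$$
Let $I\subset(0,\tau)$ be a compact interval, and let $k\ge1$. Apply Chernoff's bound to $\sum_j\log(X_j+k)$. Outside a negligible event depending only on the $X_j$, we have for all $\lambda\in I$ that
\begin{equation}
\begin{array}{lll}
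r_h\ge ce^{cm}&\mbox{for }h\le k,&\mbox{if $I$ lies to the left of }b_k,\\
r_h\le CUe^{-cm}&\mbox{for }h\ge k,&\mbox{if $I$ lies to the right of }b_k.
\end{array}\label{odds}
\end{equation}

{\it Between the jumps.} Suppose that $I\subset(b_{k+1},b_k)$, where $k\ge0$. By (\ref{odds}), $D=\min(U,k)$ except with conditional probability at most $C(1+U)^2e^{-cm}$. So $M-a_k$ and $E(v)$ are exponentially small. Since $J=O(m)$, we get $M\to a_k$ and $M'\to0$, uniformly on $I$. By (\ref{order}), this gives one root of $M(\lambda)=\lambda$ near each of $a_0,\dots,a_K$, with $M'<1$, and no other roots in such intervals.

{\it At the jumps.} If $k>K$ and $b_k>0$, then $M$ tends to $a_k>b_k$ just to the left of $b_k$. As $M$ is nondecreasing, a fixed neighbourhood of $b_k$ contains no root for large $m$.

Let instead $1\le k\le K$, and let $I\subset(a_k,a_{k-1})$ have $b_k$ in its interior. By (\ref{odds}), up to errors of the same size as before, $D=U$ if $U<k$, and $D\in\{k-1,k\}$ if $U\ge k$. In the second case the odds are
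$$r_k=\frac{U-k+1}\lambda e^Z,\qquad Z=\sum_j\log\frac{\tau-\lambda}{X_j+k}.$$
The variance of $Z$ is a constant multiple of $m$. Put $z=E(Z)/\sqrt{{\rm Var}(Z)}$, and let $\Phi$ be the standard normal distribution function. The central limit theorem yields, uniformly on $I$,
$$M(\lambda)=a_{k-1}-(a_{k-1}-a_k)\Phi(z)+o(1).$$
At any root in $I$, it follows that $\Phi(z)$ is bounded away from 0 and 1, so $|z|\le C$. The Berry--Esseen theorem then gives $P(|Z|\le A)\ge cm^{-1/2}$, for a large enough constant $A$.

When $|Z|\le A$ and $U=k$, outside a negligible event, both $D=k-1$ and $D=k$ have conditional probabilities bounded away from zero. Then $v\ge c$. Since $J\ge m/\tau$, we get $M'\ge cm^{1/2}>1$ at every root in $I$. The function $M(\lambda)-\lambda$ changes sign on $I$, so $I$ contains exactly one root.

{\it The end points.} We have $M\le E\min_jY_j\to\lambda_0$, which excludes roots in $[\lambda_0+\mu/2,\tau)$. Near zero, we use $g\ge1-1/F\ge w_1/(1+w_1)$. If $U\ge2\tau$, then $w_1\ge2^m\lambda$. With $q=P(U\ge2\tau)$, this gives
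$$H(\lambda)\ge\frac{q2^m}{1+2^m\lambda}>1\qquad\mbox{for }0\le\lambda\le q/2\mbox{ and }2^m>2/q.$$

Finitely many intervals of these kinds cover $(0,\tau)$. All the roots are simple, so lemma 1 carries them over to the sample. We summarize.

\begin{proposition}
Let $\lambda_0>0$ and all $\mu_j=\mu>0$. Suppose that $a_k\ne b_k$ for all $k$ in (\ref{ab}), and let $K=\#\{k\ge1:a_k<b_k\}$. For all large $m$, the equation $M(\lambda)=\lambda$ has exactly $2K+1$ roots in $(0,\tau)$. Of these, $K+1$ have $M'<1$ and tend to $a_0,\dots,a_K$ as $m\to\infty$. The others have $M'>1$ and tend to $b_1,\dots,b_K$.

For each such $m$, almost surely for all large $n$, the likelihood has exactly $K+1$ local maxima. As $n\to\infty$, their positions converge to the roots with $M'<1$.
\end{proposition}

To interpret $K$, note that
$$b_k-a_k=(\mu+k-\gamma_k)-E(k-U)_+.$$
For $k=1$ the last term is $e^{-\lambda_0}$. Taylor expansion of the logarithm shows that $\mu+1-\gamma_1\to1/2$ as $\mu\to\infty$, and that $\mu+k-\gamma_k\sim\mu/(2k)$ as $k\to\infty$. For $k\le(1-\epsilon)\lambda_0$, the term $E(k-U)_+$ is exponentially small in $\lambda_0$. Finally, $b_k>0$ requires $k<\lambda_0+1$. This yields the next result.

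\begin{corollary}
In proposition 3, false maxima exist if and only if
$$\lambda_0>\lambda_c(\mu)=-\log(1+\mu-\gamma_1).$$
We have $\lambda_c(\mu)\to\log2$ as $\mu\to\infty$. For fixed $\mu$, $K/\lambda_0\to1$ as $\lambda_0\to\infty$.
\end{corollary}

For $\mu=1$ we find $\gamma_1\approx1.774$, $\gamma_2\approx2.850$ and $\gamma_3\approx3.887$, so $\lambda_c\approx1.49$. If $\lambda_0=5$, then $K=2$. The maxima are near $5$, $4.007$ and $3.047$, and the minima of $l$ between them are near $4.226$ and $3.150$. An EM algorithm started below $b_1$ ends at a false maximum. One started at $n^{-1}\sum_i\min_jy_{ij}$ decreases to the largest root, which is the right one in the setting of proposition 3.

\section{Consequences for the test of independence}

Now let $\lambda_0=0$, and let $m$ and the $\mu_j$ depend on $n$. We assume that, for constants $B\ge1$ and $\delta>0$ and a sequence $\mu$,
\begin{equation}
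m\le Bn^2,\qquad\mu\le\mu_j\le B\mu,\qquad n^\delta\le\mu\le mn^{-\delta}.\label{A}
\end{equation}
As in Larsson (2021), put $s_r=\sum_j\mu_j^{-r}$. Then $s_1\ge n^\delta/B$. We will show that $l$ has local maxima near the integers $k$, with heights close to $n\Psi(k)$, where
\begin{equation}
\Psi(k)=\frac{ks_1}{2n}-\frac{k^2s_2}4+\log p(k;k),\qquad\Psi(0)=0.\label{Psi}
\end{equation}

Fix a small $\eta\in(0,1/4)$, to be chosen depending on $B$, and let $k_*=\lfloor\eta\mu\rfloor$. The constants in the $O$ terms do not depend on $\eta$. Let $\mathcal G$ be the event that $|y_{ij}-\mu_j|\le\sqrt\mu\log n$ for all $i,j$. Its complement has probability $O(n^{-A})$ for every $A$. Given $\mathcal G$, the $y_{ij}$ remain independent, and we write $E_*$ for the conditional expectation.

We use the inequality of McDiarmid (1989). It states that if changing the $r$th of several independent variables changes a function by at most $c_r$, then the function deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_rc_r^2)$. The estimates below hold simultaneously with probability tending to one.

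{\it The heights.} For an integer $k\le k_*$, let $l_k$ be the value that $l(k)$ would have if only the term $u=k$ were kept in each row. That is,
$$l_k=n\log p(k;k)+\sum_{i,j}\log\frac{p(y_{ij}-k;\bar y_j-k)}{p(y_{ij};\bar y_j)}=n\log p(k;k)+\sum_{u=0}^{k-1}W(u),$$
where $W(u)=\sum_jW_j(u)$ and
\begin{equation}
W_j(u)=\sum_i\log(y_{ij}-u)-n\int_0^1\log(\bar y_j-u-t)\,dt.\label{W}
\end{equation}
Let $0\le u\le k_*+1$. Drop the index $j$, and put $z_i=y_i-\bar y$, $d=\bar y-u$ and $Z_r=\sum_iz_i^r$. On $\mathcal G$, Taylor expansion gives
\begin{equation}
W_j(u)=\frac{nd-Z_2}{2d^2}+\frac n{6d^2}+\frac{Z_3}{3d^3}-\frac{Z_4}{4d^4}+\frac{Z_5}{5d^5}+O\left(\frac{n\log^6n}{\mu^3}\right).\label{Wexp}
\end{equation}
Given $\bar y$, $y_i$ is binomial with parameters $n\bar y$ and $1/n$. Its central moments of orders two to five are
$$\bar y(1-n^{-1}),\qquad\bar y\{1+O(n^{-1})\},\qquad3\bar y^2\{1+O(n^{-1})\}+O(\bar y),\qquad O(\bar y^2).$$
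Since $1/6+1/3-3/4=-1/4$, the explicit terms of (\ref{Wexp}) have conditional mean
$$\frac1{2\bar y}-\frac{n(2u+1)}{4\bar y^2}+O\left\{\frac{u+1}{\mu^2}+\frac{n(u+1)^2}{\mu^3}\right\}$$
when $|\bar y-\mu_j|\le\sqrt\mu\log n$. For such $\bar y$, these terms are bounded by a power of $n$, so conditioning on $\mathcal G$ changes their expectation by $O(n^{-A})$ only. Also, $E_*\bar y^{-r}=\mu_j^{-r}+O(n^{-1}\mu^{-r-1})$ for $r=1,2$. Summing over $j$, we obtain
\begin{equation}
E_*W(u)=\frac{s_1}2-\frac{n(2u+1)s_2}4\left\{1+O\left(\frac1n+\frac{u+\log^6n}\mu\right)\right\}.\label{EW}
\end{equation}

By (\ref{W}), the derivative of $W(u)$ with respect to $y_{ij}$ is $O(\mu^{-3/2}\log n)$ on the box that defines $\mathcal G$. So each $y_{ij}$ changes $W(u)$ by at most $O(\mu^{-1}\log^2n)$. McDiarmid's inequality and a union bound give $W(u)-E_*W(u)=O(\sqrt{ns_2}\log^3n)$ for all $u$. Because $k\sqrt{s_2}\le1+k^2s_2$, it follows that, uniformly for $k\le k_*$,
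\begin{equation}
\frac{l_k}n=\Psi(k)+O\left(\frac k\mu\,k^2s_2\right)+o(1+k^2s_2).\label{lk}
\end{equation}

{\it The local maxima.} Put $A_i(u)=\sum_j\log\{(y_{ij}-u)/(\bar y_j-u)\}$. The rows are exchangeable, so (\ref{W}) and (\ref{EW}) give
$$E_*A_i(u)=\frac{E_*W(u)}n-\sum_jE_*\frac1{2(\bar y_j-u)}+O(s_2)=-\frac{s_1}2\{1+O(\eta)+o(1)\}.$$
The $m$ terms of $A_i(u)$ are independent and of size $O(\mu^{-1/2}\log n)$. Hence, for all $i$ and $u$, $A_i(u)$ is within $O(\sqrt{s_1}\log^2n)=o(s_1)$ of its mean. For small $\eta$, (\ref{ratio}) now shows that in every row
\begin{equation}
\frac{w_{u+1}}{w_u}=\frac\lambda{u+1}\exp\left\{\left(\lambda-u-\frac12+\theta\right)s_1\right\},\qquad|\theta|\le0.05,\label{post}
\end{equation}
whenever $|\lambda-u|\le2$ and $0\le u\le k_*+1$. We may also assume that $J\ge0.95s_1$ on $(0,k_*+1]$, and that $J\le1.05s_1$ on $[0.4,k_*+1]$.

Let $|\lambda-k|\le0.4$ and $k\le k_*+1$. By (\ref{post}), the ratio at $u=k$ is $O(e^{-s_1/20})$. If $k\ge1$, so is the reciprocal of the ratio at $u=k-1$. Since the ratios decrease in $u$, the posterior decays geometrically on both sides of $k$. Thus there is a sequence $\epsilon_n=O(e^{-s_1/20})$, smaller than any power of $1/n$, such that
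\begin{equation}
|M_n(\lambda)-k|\le\epsilon_n,\qquad l(k)=l_k+O(n\epsilon_n).\label{stair}
\end{equation}
For $k=0$, the factor $\lambda$ in (\ref{post}) gives the sharper bound $M_n(\lambda)\le\epsilon_n\lambda$.

Let $k\le k_*$. By (\ref{score}) and (\ref{stair}), $l$ decreases on $[k+\epsilon_n,k+0.4]$, and it falls by at least $\{0.076-o(1)\}ns_1$ there. On $[k+0.4,k+0.5]$ we have $M_n(\lambda)\le M_n(k+0.6)\le k+1+\epsilon_n$, so $l$ rises by at most $\{0.063+o(1)\}ns_1$. For $k\ge1$, the same argument applies to the left of $k$.

Therefore the maximum of $l$ over $|\lambda-k|\le1/2$ is attained within $\epsilon_n$ of $k$, and it equals $l_k+o(1)$. For $k=0$, it is attained at zero only.

{\it Large $\lambda$.} We show that $l(\lambda)<-1$ for all $\lambda\ge k_*$. Round $\lambda$ and $\nu_j=\bar y_j-\lambda$ upwards to multiples $\lambda'$ and $\nu_j'$ of $1/n$. Since $p(x;\nu)\le e^{\nu'-\nu}p(x;\nu')$, the inequality $l(\lambda)\ge-1$ implies
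\begin{equation}
L(\lambda',\nu')\ge e^{-m-2}L(0,\mu_1,\dots,\mu_m).\label{grid}
\end{equation}
On $\mathcal G$, we have $\lambda'\le2B\mu$ and $\nu_j'\le(1-\eta')\mu_j$, where $\eta'=\eta/(3B)$. There are $e^{O(m\log n)}$ such grid points. By Markov's inequality for the square root of the likelihood ratio, each satisfies (\ref{grid}) with probability at most $e^{m/2+1}\mathcal A^n$, where
$$\mathcal A=\sum_u\sqrt{p(u;\lambda')}\,\prod_j\sum_y\sqrt{p(y;\mu_j)\,p(y-u;\nu_j')}.$$

Consider the interval with centre $u+\nu_j'$ and half length $\sqrt{\mu_j}$. Under $p(\cdot\,;\mu_j)$, its probability is at most $2\Phi(1)-1+o(1)$. Under $p(\cdot-u;\nu_j')$, it is at least $2\Phi\{(1-\eta')^{-1/2}\}-1-o(1)$. The second bound follows from the central limit theorem if $\nu_j'\ge\sqrt{\mu_j}$, and from Chebyshev's inequality otherwise.

So the total variation distance between these two laws is bounded away from zero, uniformly in $u$, $j$ and $\nu_j'$. Each sum over $y$ is therefore at most $e^{-c}$, for some $c>0$. By the Cauchy--Schwarz inequality, $\sum_u\sqrt{p(u;\lambda')}=O(\mu)$. The total probability is thus at most $\exp\{O(m\log n+n\log n)-cnm\}$, which tends to zero.

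{\it The global maximum.} We have shown that
\begin{equation}
\frac{Q_n}2=\max\left\{0,\ \max_{1\le k\le k_*}l_k+o(1)\right\}.\label{Qmax}
\end{equation}
Put $t=k\sqrt{s_2}$. Since $s_1^2\le ms_2$, we have $ks_1/(2n)\le t\sqrt B/2$. Choose $\eta$ so small that the $O$ term in (\ref{lk}) is at most $t^2/16$. Then there is a constant $t_0$ such that both $l_k/n$ and $\Psi(k)$ are below $-1$ for $t>t_0$. For $t\le t_0$ we have $k/\mu\le t_0B/\sqrt m\to0$, so $l_k/n-\Psi(k)\to0$ uniformly.

The sequence $p(k;k)$ is decreasing, with $p(1;1)=e^{-1}$. Maximizing the quadratic in (\ref{Psi}), we get
\begin{equation}
\Psi(k)\le\frac{s_1^2}{4n^2s_2}-1\le\frac m{4n^2}-1,\qquad k\ge1.\label{four}
\end{equation}
If all $\mu_j=n$, then equality holds at $k=1$, and $\Psi(k)\le\log p(2;2)<-1$ for $k\ge2$.

Finally, let all $\mu_j=n$ and $m=4n^2+\{x+o(1)\}n^{3/2}$. Then only $l_1=W(0)-n$ matters in (\ref{Qmax}). By (\ref{EW}),
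$$E_*l_1=\frac m{4n}-n+O(\log^6n)=\{x/4+o(1)\}\sqrt n.$$
Let $G=\sum_{i,j}(y_{ij}-\bar y_j)^2/(2n^2)$. The derivative of $W(0)+G$ with respect to $y_{ij}$ is
$$(y_{ij}-\bar y_j)\left(\frac1{n^2}-\frac1{y_{ij}\bar y_j}\right)+O(n^{-2})=O(n^{-2}\log^2n).$$
By McDiarmid's inequality, $W(0)+G$ is within $O(\log^4n)$ of its mean given $\mathcal G$. Moreover,
$$2n^2G=\sum_{i,j}(y_{ij}-n)^2-n\sum_j(\bar y_j-n)^2.$$
The first sum has variance $nm(2n^2+n)$ and is asymptotically normal by Lyapunov's theorem. The second term has variance $O(mn^2)$, which is of smaller order. As $E_*G-EG\to0$, we conclude that $(l_1-E_*l_1)/\sqrt{2n}$ is asymptotically standard normal.

These results are collected in the following proposition.

\begin{proposition}
Let $\lambda_0=0$ and $n\to\infty$, and assume (\ref{A}). There is an $\eta>0$ such that, with probability tending to one, $l$ has a local maximum within $o(1)$ of each of the integers $0,1,\dots,\lfloor\eta\mu\rfloor$. With $\Psi$ as in (\ref{Psi}),
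$$\frac{Q_n}{2n}-\max_{k=0,1,\dots}\Psi(k)\to0\quad\mbox{in probability.}$$
Moreover:
\begin{enumerate}
\item[(i)] If $\limsup m/n^2<4$, then $P(\hat\lambda=0,\ Q_n=0)\to1$.
\item[(ii)] If all $\mu_j=n$ and $m/n^2\to\kappa>4$, then $\hat\lambda\to1$ and $Q_n/n\to\kappa/2-2$ in probability.
\item[(iii)] If all $\mu_j=n$ and $(m-4n^2)/n^{3/2}\to x$, then $Q_n/\sqrt{8n}$ converges in distribution to $\max(0,V+x/\sqrt{32})$, where $V$ is standard normal.
\end{enumerate}
\end{proposition}

The failure in (ii) extends to all larger dimensions. Suppose that $\liminf m/n^2>\kappa>4$. Give $\lfloor\kappa n^2\rfloor$ columns the mean $n$. For each fixed $n$, let the other means tend to infinity. By (\ref{inert}), $l(1)$ converges in probability to its value for the first group of columns. By (\ref{stair}) and (\ref{lk}), that value is $n\{\kappa/4-1+o(1)\}$ with probability tending to one.

\begin{corollary}
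If $\liminf m/n^2>4$, then for any critical values $q_n=o(n)$,
$$\sup_{\mu_1,\dots,\mu_m}P(Q_n>q_n)\to1\quad\mbox{under }H_0.$$
In particular, this holds for a fixed chi square quantile multiplied by any bounded Bartlett factor.
\end{corollary}

The constant 4 has a simple explanation. Fitting $\lambda=1$ lowers the variance of each $X_j$ by one unit. The spread of a column around its own mean falls short of the true variance by $\mu_j/n$ on average, so this can gain up to $1/(4n)$ per column. The price is that $U$ must equal one in all rows, which has probability $e^{-n}$. The two balance at $m=4n^2$.

\section{Conclusion}

We have described the roots of the likelihood equation in the Poisson model with one common component. In dimension two, uniqueness fails without bound for arbitrary data, but it holds eventually for data from the model. This supports the use of a local optimizer in the case for which Larsson (2021) recommends the Bartlett correction. In high dimensions, the integer values of the common component produce false maxima. They can trap the EM algorithm for every large sample size, and beyond $m=4n^2$ they can make the LR test reject a true null hypothesis with probability tending to one.

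Some questions remain. Proposition 3 is asymptotic in $m$, and we do not know the least dimension in which the expected log likelihood has a false maximum. In particular, our results do not explain the weak performance of the correction for $m=3$ reported by Larsson (2021). Also, the sharpness of the constant 4 has been proved only under (\ref{A}). It would be interesting to remove this condition, and to see whether conditioning on the column totals eliminates the failure of the test.

\section*{References}
Dagan, Y., Daskalakis, C., Kandiros, A.V. (2022) EM's convergence in Gaussian latent tree models. arXiv:2211.11904.
\vskip.2cm\noindent
Dinh, V., Matsen, F.A. (2017) The shape of the one-dimensional phylogenetic likelihood function. {\it Annals of Applied Probability} 27, 1646-1677.
\vskip.2cm\noindent
He, Y., Meng, B., Zeng, Z., Xu, G. (2021) On the phase transition of Wilks' phenomenon. {\it Biometrika} 108, 741-748.
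\vskip.2cm\noindent
Holgate, P. (1964) Estimation for the bivariate Poisson distribution. {\it Biometrika} 51, 241-245.
\vskip.2cm\noindent
Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., Jordan, M.I. (2016) Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. {\it Advances in Neural Information Processing Systems} 29.
\vskip.2cm\noindent
Karlis, D. (2003) An EM algorithm for multivariate Poisson distribution and related models. {\it Journal of Applied Statistics} 30, 63-77.
\vskip.2cm\noindent
Larsson, R. (2020) Discrete factor analysis using a dependent Poisson model. {\it Computational Statistics} 35, 1133-1152.
\vskip.2cm\noindent
Larsson, R. (2021) Bartlett correction of an independence test in a multivariate Poisson model. arXiv:2103.10058.
\vskip.2cm\noindent
Marchenko, V.A., Pastur, L.A. (1967) Distribution of eigenvalues for some sets of random matrices. {\it Mathematics of the USSR-Sbornik} 1, 457-483.
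\vskip.2cm\noindent
McDiarmid, C. (1989) On the method of bounded differences. In {\it Surveys in Combinatorics}, Cambridge University Press, 148-188.
\vskip.2cm\noindent
Neyman, J., Scott, E.L. (1948) Consistent estimates based on partially consistent observations. {\it Econometrica} 16, 1-32.
\vskip.2cm\noindent
Szeg\H o, G. (1975) {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.

\end{document}
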